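\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\rope}{\mathsf{RoPE}}
\newcommand{\TF}{\mathsf{TF}}
\newcommand{\Attn}{\mathsf{Attn}}
\newcommand{\Corr}{\mathsf{Corr}}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\Ex}{\mathbb{E}}

\title{Depth Cannot Replace Order: A Strict Hierarchy for\\ Causal $\rope$-based Tensor Attention Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

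\begin{document}
\maketitle

\begin{abstract}
Tensor attention lets a query interact with several keys at once. Its known $\TC^0$ upper bound is shared by ordinary attention, and the known separations between the two concern a single layer. We prove unconditionally that, under a causal mask, the order of attention gives a strict hierarchy that no constant depth can collapse. For every $k\ge2$, one rotary head of order $k+1$ computes the $k$-point correlation of $n$ tokens of $b$-bit numbers at queried lags. A Transformer of order $k$ needs size $\min\{n^{1/d},b\}^{\Omega(1)}$ for this task, where $d$ is the dimension of its softmax heads. This holds at every depth, with arbitrary MLPs, arbitrary position embeddings and unbounded attention scores. At polynomial precision the bound is polynomial for every fixed head dimension, and for hard attention of any dimension. At logarithmic precision it excludes all networks of fixed size. For constant-depth networks with polynomially bounded Lipschitz components, we obtain a polynomial bound for every head dimension, already at inverse-polynomial error. The proofs rest on a number-on-the-forehead lower bound that tolerates long advice, provided the advice has few possible values once the earlier inputs are fixed.
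\end{abstract}

\section{Introduction}

Large language models are built from causally masked attention layers~\cite{vsp17}, in which each score compares one query with one key. Tensor attention~\cite{sht23,as24} compares a query with a tuple of keys. A head with $k-1$ keys has \emph{order} $k$, so ordinary attention has order two. Evaluating a layer of order $k$ directly takes about $n^k$ operations on $n$ tokens, and it matters whether this cost buys anything that more layers would not.

Circuit complexity has been the main tool for studying deep Transformers. Constant-depth networks lie in uniform $\TC^0$~\cite{ms23,chi24}. Li, Liang, Shi, Song and Wan~\cite{lls24} asked whether tensor attention and Rotary Position Embedding ($\rope$)~\cite{sal24} increase expressiveness. They showed that the combined architecture is still in uniform $\TC^0$ at polynomial precision, so it fails on two $\NC^1$-complete problems unless $\TC^0=\NC^1$. An upper bound common to two architectures does not compare them, however.

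Direct comparisons are known for one layer. Sanford, Hsu and Telgarsky~\cite{sht23} showed that one third-order head detects triples with sum zero, while one ordinary layer needs polynomial size. They conjectured that the gap persists for many layers. The difficulty is that after the first layer every token can carry information about the others, so the usual reductions to communication complexity break down. This leaves the following question.

\begin{center}
{\it Can a deep Transformer of order $k$ simulate one tensor attention head of order $k+1$?}
\end{center}

We answer it negatively for small causal Transformers, at every order. The separating task is $k$-point correlation. The input contains $k$ signals $z^1,\dots,z^k$ of $b$-bit numbers, and each token names lags $\ell^2,\dots,\ell^k$. The output at that token is the mean of $z^1_jz^2_{j+\ell^2}\cdots z^k_{j+\ell^k}$ over the past, to $(k+1)b$ bits. The \emph{size} of a finite-precision network bounds its total number of scalar heads over all layers, their dimension, and the ratio of its precision to $b$. Our contributions are as follows.

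\begin{itemize}
\item One rotary head of order $k+1$ and constant size computes $k$-point correlation. For $k=2$ it is the $\rope$-based head of~\cite{lls24}, with a causal mask (Theorem~\ref{thm:upper}).
\item Every causal Transformer of order $k$ for this task has size $\min\{n^{1/d},b\}^{\Omega(1)}$, where $d$ is the dimension of its softmax heads. The exponent does not depend on depth. The position-wise maps, the magnitude of the scores and the direction of each rounding are arbitrary. The bound survives a chain of thought as long as the size (Theorem~\ref{thm:main}).
\item If the position-wise maps are bounded and Lipschitz, as in standard normalized networks, the size must be $n^{\Omega(1)}$ for every head dimension. For constant depth and polynomially bounded weights this holds at error $1/\poly(n)$ (Theorem~\ref{thm:regular}).
\end{itemize}

The proof places the $k$ signals in $k$ blocks of rapidly decreasing length. What a block learns from its past, over all layers, can be written in a summary. The summary is longer than the block, so it is too expensive to communicate. But once the past is fixed, few summaries are possible, since an attention pattern carries far less information than the numbers it moves. We then run the network on a tree of independent copies of the blocks, in which siblings share one summary. This spreads the cost of each summary over many copies. Finally, a tuple of $k-1$ keys always misses one of the $k$ blocks, which lets us apply a multiparty discrepancy bound.

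\section{Related Work}

\paragraph{Higher-order Attention.}
Variants of third-order attention appear in~\cite{cdmw20,sht23,as24}. Kozachinskiy et al.~\cite{kuj25} extended the one-layer lower bound of~\cite{sht23} to infinite precision. Chakrabarti, Pitassi and Alman~\cite{cpa26} used multiparty communication to show that one third-order layer cannot compose three functions. Our treatment of the last token follows the same idea of dividing an attention sum among players. We know of no earlier separation between consecutive orders that holds at all depths for finite-precision networks with arbitrary MLPs, even between orders two and three.

\paragraph{Lower Bounds for Multi-layer Transformers.}
The closest work is that of Chen, Peng and Wu~\cite{cpw24}. They proved that $L$-layer causal Transformers with ordinary attention need size $n^{2^{-4L}}$ for an $L$-step composition task. We take from them the use of blocks of decreasing length followed by a query. Their theorem does not restrict the head dimension, and it gives a polynomial bound at logarithmic precision. On the other hand, their task depends on $L$ and becomes easy with one more layer. Our task is fixed, is hard at all depths, and applies to every order.

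\paragraph{Geometry, Data Structures and Communication.}
Alman and Song~\cite{as23} approximated attention by polynomials. Gupta et al.~\cite{ghs25} handled large scores in low dimension by discarding negligible keys and using range searching. Both ideas enter Lemma~\ref{lem:block}. For $k=2$ our hard instances are an inner-product version of P\u{a}tra\c{s}cu's multiphase problem~\cite{pat10}. Counting addresses separately from contents is the idea behind asymmetric communication lower bounds~\cite{mnsw98}. The discrepancy estimate is due to Babai, Nisan and Szegedy~\cite{bns92}.

\paragraph{Roadmap.}
Section~\ref{sec:pre} defines the models and collects standard tools. Section~\ref{sec:corr} gives the one-head construction and the communication lower bound. Section~\ref{sec:sim} converts deep Transformers into communication protocols. Section~\ref{sec:hard} derives the hardness results, and Section~\ref{sec:conc} discusses their scope.

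\section{Preliminary}\label{sec:pre}

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:model} defines the Transformers we study. Section~\ref{sec:cc} recalls multiparty communication. Section~\ref{sec:tools} lists three further tools.

\subsection{Notations}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$ and use $\odot$ for the entrywise product. Logarithms have base two. The integer $k\ge2$ is fixed, and hidden constants depend only on $k$. For a prime $P$ we identify $\Z_P$ with $\{0,\dots,P-1\}$ and put $\psi(x)=\exp(2\pi\sqrt{-1}\,x/P)$. We abbreviate $(Z_1,\dots,Z_{t-1})$ by $Z_{<t}$, and define $Z_{\le t}$ similarly.

\subsection{Transformer Block}\label{sec:model}

As in~\cite{sht23,cpw24}, position-wise computation is unrestricted. It is convenient to list the heads of all layers in one sequence and to give each head a scalar output.

\begin{definition}[Causal tensor attention Transformer]\label{def:tf}
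A Transformer $\TF$ on tokens $x_1,\dots,x_n$ has heads $h=1,\dots,H$. Head $h$ writes a number $o_i^h$ at each position $i$. The \emph{record} of position $i$ after $h$ heads is $\rho_i^h=(x_i,o_i^1,\dots,o_i^h)$.

If head $h$ has order $s+1$ and dimension $d$, it uses vectors $Q_i,K_i^1,\dots,K_i^s\in\R^d$ and scalars $V_i^1,\dots,V_i^s$. These are arbitrary functions of $(i,\rho_i^{h-1})$. For $J=(j_1,\dots,j_s)\in[i]^s$ put
\[
\score(i,J)=\langle Q_i,K^1_{j_1}\odot\cdots\odot K^s_{j_s}\rangle,
\qquad \val(J)=V^1_{j_1}\cdots V^s_{j_s},
\]
and $\Delta_{i,J}=\score(i,J)-\max_{J'\in[i]^s}\score(i,J')$. The attention value is
\begin{equation}\label{eq:attn}
\Attn_i=\frac{\sum_{J\in[i]^s}\phi(\Delta_{i,J})\val(J)}{\sum_{J\in[i]^s}\phi(\Delta_{i,J})}.
\end{equation}
Here $\phi=\exp$ for a \emph{softmax} head, and $\phi$ is the indicator of $\{0\}$ for a \emph{hard} head. The output at position $i$ is an arbitrary function of $(i,\rho_i^H)$. We say that $\TF$ has order $k$ if all its heads have order at most $k$.
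\end{definition}

Adding an all-ones key with value one does not change~\eqref{eq:attn}. We may therefore assume that every head in a Transformer of order $k$ has exactly $k-1$ keys.

\begin{remark}
A network with $L$ layers, $H'$ heads per layer and value width $d'$ fits this definition with $H=LH'd'$. Its embeddings, residual stream, normalizations and MLPs are functions of the position and the record.

The $\rope$-based third-order score of~\cite{lls24} is
\begin{equation}\label{eq:rope}
\tfrac1d\big\langle Q_i,\;R_{i-j_1}K^1_{j_1}\odot R_{i-j_2}K^2_{j_2}\big\rangle,
\end{equation}
where $R_j$ is block diagonal and its $2\times2$ blocks rotate by $j\theta_1,\dots,j\theta_{d/2}$. Write $R_{i-j}=R_iR_{-j}$ and absorb $R_{-j}$ into the key. Each block then contributes four products of key coordinates, with coefficients depending only on $i$ and $Q_i$. Thus~\eqref{eq:rope} is a score of dimension $2d$ in Definition~\ref{def:tf}.
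\end{remark}

It remains to say how $o_i^h$ is obtained from $\Attn_i$. Our main model rounds it.

\begin{definition}[Finite precision and size]\label{def:size}
A Transformer has \emph{precision} $p$ with $g\ge0$ unreliable bits if all $|V_i^r|\le2^p$ and
\[
o_i^h\in2^{-p}\Z,\qquad |o_i^h-\Attn_i|\le2^{g-p}.
\]
The choice among the permitted values may be any function of $x_1,\dots,x_i$. On a task with $b$-bit inputs, it has \emph{size} $S$ if $S\ge2$ is an integer that bounds $H$, all head dimensions, $g$ and $p/b$.
\end{definition}

The network only has to be correct for its own rounding rule, which may be chosen to help it. Queries and keys are arbitrary real vectors. Our second model has no rounding and restricts the maps instead.

\begin{definition}[Regular Transformer]\label{def:regular}
Let $\Lambda\ge2$ and let $S\ge2$ be an integer. A Transformer is \emph{$(L,S,\Lambda)$-regular} if the following hold.
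\begin{itemize}
\item It has at most $S$ heads, all softmax and of dimension at most $S$, and $o_i^h=\Attn_i$.
\item The heads form $L$ layers, and a head reads only the token and the outputs of earlier layers.
\item Fix the position and the discrete part of the token. Let the numerical entries of the token range over $[0,1]$ and the head outputs over $\R$. Every coordinate of every query, key and value map is bounded by $\Lambda$ in absolute value and is $\Lambda$-Lipschitz in $\ell_\infty$. The output map is $\Lambda$-Lipschitz.
\end{itemize}
\end{definition}

For example, take a constant-depth pre-norm network with ReLU or GELU activations. If its widths, its weights and the inverse of its normalization stabilizer are at most $\poly(n)$, then it is regular with $\Lambda=\poly(n)$.

\subsection{Communication Complexity}\label{sec:cc}

\begin{definition}[Number-on-the-forehead protocol, see~\cite{bns92}]
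There are $k$ inputs and $k$ players, and player $t$ sees all inputs except the $t$-th. In a \emph{$w$-bit protocol}, the players deterministically write $w$ bits on a common board. This transcript determines the output.
\end{definition}

The indicator that a protocol produces a given transcript is a product $\varphi_1\cdots\varphi_k$ of $0/1$ functions, where $\varphi_t$ does not depend on the $t$-th input. Such a product is called a \emph{cylinder intersection}.

\begin{lemma}[Discrepancy of generalized inner product, after~\cite{bns92}]\label{lem:bns}
Let $Y_1,\dots,Y_k\in\Z_P^m$ be independent and uniform. Let $G(Y)=\sum_j\xi_j\prod_tY_t[j]$, where every $\xi_j\in\Z_P$ is nonzero. For every cylinder intersection $\Phi$,
\[
\Ex_{Y_{<k}}\Big|\Ex_{Y_k}\Phi(Y)\psi(G(Y))\Big|\le(k/P)^{m/2^{k-1}}.
\]
\end{lemma}

\begin{proof}
Remove the absolute value by absorbing a phase that depends on $Y_{<k}$ into $\varphi_k$. For $t=1,\dots,k-1$, apply Cauchy--Schwarz to eliminate $\varphi_t$, replacing $Y_t$ by independent copies $Y_t^0,Y_t^1$. The remaining copies of $\varphi_k$ have modulus at most one and do not depend on $Y_k$. So the $2^{k-1}$-th power of the left side is at most
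\[
\Ex_{Y^0,Y^1}\Big|\Ex_{Y_k}\psi\Big(\sum_j\xi_jY_k[j]\prod_{t<k}(Y_t^0[j]-Y_t^1[j])\Big)\Big|.
\]
This is the probability that all $m$ products over $t<k$ vanish, which is at most $((k-1)/P)^m$.
\end{proof}

\subsection{Geometric and Numerical Techniques}\label{sec:tools}

\begin{fact}[Sign patterns, see Theorem 6.2.1 in~\cite{mat02}]\label{fac:sign}
A list of $m$ real polynomials of degree at most $k$ in $v\ge2$ variables takes at most $(50km)^v$ sign patterns in $\{-,0,+\}^m$.
\end{fact}

\begin{fact}[Barycentric spanner, \cite{ak08}]\label{fac:span}
A nonempty finite set of affine dimension $e$ contains points $y_0,\dots,y_e$ such that each of its points equals $y_0+\sum_{r=1}^ec_r(y_r-y_0)$ for a unique $c\in\R^e$, and this $c$ lies in $[-1,1]^e$.
\end{fact}

\begin{proof}
Fix $y_0$, choose the other points to maximize the volume spanned by the $y_r-y_0$, and apply Cramer's rule.
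\end{proof}

\begin{fact}[Approximating a ratio]\label{fac:ratio}
Suppose $D\ge1$, $W\ge1$ and $|U/D|\le W$. If $\hat U,\hat D$ are within $\delta\le1/2$ of $U,D$, then $|\hat U/\hat D-U/D|\le4\delta W$.
\end{fact}

\begin{proof}
The difference is $\big((\hat U-U)-(U/D)(\hat D-D)\big)/\hat D$, and $\hat D\ge1/2$.
\end{proof}

We also use that the degree-$E$ Taylor polynomial of $\exp(x)$ has error at most $|x|^E$ when $|x|\le1/2$.

\section{Complexity of the Correlation Problem}\label{sec:corr}

Section~\ref{sec:upper} defines the problem and solves it with one head. Section~\ref{sec:nested} describes the hard instances. Section~\ref{sec:comm} proves a communication lower bound for them.

\subsection{Single \texorpdfstring{$\rope$}{RoPE}-based Tensor Attention Head}\label{sec:upper}

\begin{definition}[The problem $\Corr_k(n,b)$]
For $i\in[n]$, the token $x_i$ consists of numerical entries $z_i^1,\dots,z_i^k\in2^{-b}\{0,\dots,2^b-1\}$ and discrete lags $\ell_i^2,\dots,\ell_i^k\in\{0,\dots,i-1\}$. Put $\ell_i^1=0$ and $m_i=i-\max_t\ell_i^t$. A Transformer \emph{solves} $\Corr_k(n,b)$ if, on every input and at every position $i$, its output is within $2^{-(k+1)b}$ of
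\[
\frac1{m_i}\sum_{j=1}^{m_i}\prod_{t=1}^kz^t_{j+\ell_i^t}.
\]
\end{definition}

\begin{theorem}[Correlation with one head]\label{thm:upper}
One softmax head of order $k+1$ and dimension $4(k-1)$ solves $\Corr_k(n,b)$ with precision $(k+1)b+2$. In particular, it has size $O(1)$. Without rounding, it solves the problem and is $(1,4k,\poly(n,b))$-regular. For $k=2$ its score has the form~\eqref{eq:rope} with $d=4$.
\end{theorem}

\begin{proof}
Put $\theta=\pi/n$ and $\Gamma=n^2((k+1)b+k\log n+2)$. Take $V_j^t=z_j^t$ and
\[
\score(i,J)=\Gamma\sum_{t=2}^k\cos\big(\theta(j_t-j_1-\ell_i^t)\big).
\]
By the addition formulas, each cosine is a sum of four products of a function of $\ell_i^t$, a function of $j_1$ and a function of $j_t$. Setting the other keys to one in these four coordinates gives dimension $4(k-1)$.

The integer $j_t-j_1-\ell_i^t$ has absolute value less than $2n$. Its cosine term is one if it is zero, and at most $\cos(\pi/n)\le1-2/n^2$ otherwise. So the maximizing tuples are exactly the $m_i$ tuples in the correlation. All other tuples together have softmax weight at most $n^k\exp(-2\Gamma/n^2)\le2^{-(k+1)b-2}$. The values lie in $[0,1]$, so this also bounds the error of $\Attn_i$. Rounding adds at most the same amount. Regularity holds with $\Lambda=\Gamma$.

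For $k=2$, take $\theta_1=\theta_2=\theta$ in~\eqref{eq:rope}, write $\ell=\ell_i^2$, and set
\[
K^1=(1,0,1,0),\quad K^2=(1,0,0,1),\quad
Q_i=4\Gamma(\cos\theta\ell,\cos\theta\ell,\sin\theta\ell,\sin\theta\ell).
\]
In the entrywise product of the rotated keys, the first two coordinates sum to $\cos\theta(j_2-j_1)$. The last two sum to $\sin\theta(j_2-j_1)$. This gives the required score.
\end{proof}

\subsection{Nested Instances}\label{sec:nested}

\begin{definition}[Nested instance]\label{def:nested}
Fix a prime $P\le2^b$ and lengths $n_1,\dots,n_k$ such that $n_t$ divides $n_{t-1}$. Split the first positions into consecutive blocks $B_1,\dots,B_k$ of these lengths. They are followed by the \emph{query position} $N=n_1+\dots+n_k+1$. We require $N\le\min\{n,2^{b-3}\}$.

An instance is given by vectors $Z_t\in\Z_P^{n_t}$, indexed from zero, and a query $q\in\{0,\dots,n_1/n_k-1\}$. Signal $t$ equals $2^{-b}Z_t$ on $B_t$ and zero elsewhere. The query position has lags
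\[
\ell^t=(n_1+\dots+n_{t-1})+(qn_k\bmod n_t)-qn_k,
\]
and all other lags are zero. Define
\[
F_q(Z)=\sum_{j=qn_k}^{(q+1)n_k-1}\ \prod_{t=1}^kZ_t[j\bmod n_t].
\]
\end{definition}

For $k=2$, the input is a matrix, then a vector, then a row number $q$. The number $F_q$ is the corresponding entry of the matrix--vector product.

\begin{lemma}[Recovering $F_q$]\label{lem:recover}
Given $q$, any estimate of the correlation at position $N$ with error at most $2\cdot2^{-(k+1)b}$ determines $F_q(Z)$.
\end{lemma}

\begin{proof}
The lags lie in $\{0,\dots,N-1\}$. A term of the correlation vanishes unless $j+\ell^k\in B_k$, that is, unless $j=qn_k+c+1$ with $0\le c<n_k$. For such $j$, position $j+\ell^t$ lies in $B_t$ and holds entry $(qn_k+c)\bmod n_t$ of $Z_t$. Hence the correlation is $2^{-kb}F_q(Z)/m_N$. The estimate gives the integer $F_q(Z)$ with error at most $2N2^{-b}\le1/4$.
\end{proof}

\subsection{Communication Lower Bound}\label{sec:comm}

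The next definition is the only property of deep Transformers that the lower bound uses.

\begin{definition}[Summary scheme]\label{def:scheme}
A \emph{summary scheme} with parameters $(\lambda_2,\dots,\lambda_k,\gamma,\alpha,w)$ has two components. The first is a list of maps $\sigma_t(Z_{\le t})\in\{0,1\}^{\lambda_t}$ for $2\le t\le k$; we write $\sigma(Z)$ for the tuple of their values. The second is a $w$-bit protocol $\Pi_{q,\sigma,u}$ on $Z_1,\dots,Z_k$, with output in $\Z_P$, for every query $q$, every tuple of strings $\sigma$ and every $u\in\{0,1\}^\alpha$. We require:
\begin{itemize}
\item \textbf{Part 1.} For fixed $Z_{<t}$, the map $\sigma_t$ takes at most $2^{\gamma n_t}$ values as $Z_t$ varies.
\item \textbf{Part 2.} For all $Z$ and $q$ there is a $u$ with $\Pi_{q,\sigma(Z),u}(Z)=F_q(Z)\bmod P$.
\end{itemize}
\end{definition}

A summary may be much longer than its block, but it does not depend on $q$. The short string $u$ may depend on everything.

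\begin{theorem}[Lower bound for summary schemes]\label{thm:comm}
Every summary scheme with $\gamma n_k+\alpha+1\le\log P$ satisfies
\begin{equation}\label{eq:comm}
2^{1-k}\log(P/k)\le\sum_{t=2}^k\frac{\lambda_t}{n_{t-1}}+\frac{2w+(k+1)\log P}{n_k}.
\end{equation}
\end{theorem}

\begin{proof}
We regard $F_q$ as an element of $\Z_P$. Let $\sigma_t^*(Z_{<t})$ be a most frequent value of $\sigma_t(Z_{<t},\cdot)$. By Part 1, a uniform $Z_t$ produces it with probability at least $2^{-\gamma n_t}$.

\emph{Step 1: one query.}
Fix $Z_{<k}$ and $q$, and put
\[
\bar\sigma(Z_{<k})=\big(\sigma_2(Z_{\le2}),\dots,\sigma_{k-1}(Z_{\le k-1}),\sigma_k^*(Z_{<k})\big).
\]
By Part 2 and averaging, there is a $u$ such that $\Pi=\Pi_{q,\bar\sigma(Z_{<k}),u}$ satisfies
\[
\Pr_{Z_k}[\Pi(Z)=F_q(Z)]\ge2^{-\gamma n_k-\alpha}\ge2/P.
\]
This probability equals $P^{-1}\sum_{\xi\in\Z_P}\Ex_{Z_k}\psi(\xi(F_q-\Pi))$. So for some $\xi\ne0$ the expectation has modulus at least $1/P$. The output of $\Pi$ is constant on each of its at most $2^w$ transcripts. Hence some transcript $\tau$ satisfies
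\begin{equation}\label{eq:leaf}
\Big|\Ex_{Z_k}\mathbf 1[\Pi\text{ has transcript }\tau\text{ on }Z]\,\psi(\xi F_q(Z))\Big|\ge2^{-w}/P.
\end{equation}
Choose one such triple $(u,\xi,\tau)$ for each pair $(Z_{<k},q)$.

\emph{Step 2: a tree of copies.}
Let $Y_1,\dots,Y_k\in\Z_P^{n_1}$ be independent and uniform. Divide $\{0,\dots,n_1-1\}$ into consecutive intervals of length $n_t$, called \emph{$t$-intervals}. By divisibility these intervals form a tree. For a $t$-interval $I$ and $r\le t$, let $Z_r^I\in\Z_P^{n_r}$ be the restriction of $Y_r$ to the $r$-interval containing $I$. The leaves are the intervals $I_q=\{qn_k,\dots,(q+1)n_k-1\}$, and
\begin{equation}\label{eq:gip}
F_q(Z^{I_q})=\sum_{j\in I_q}\prod_{t=1}^kY_t[j].
\end{equation}

Let $\mathcal E$ be the event, depending only on $Y_{<k}$, that
\[
\sigma_t(Z^I_{\le t})=\sigma_t^*(Z^I_{<t})
\quad\text{for all }2\le t\le k-1\text{ and all $t$-intervals }I.
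\]
Given $Y_{<t}$, the $n_1/n_t$ conditions at level $t$ involve disjoint parts of $Y_t$, so they are independent. Therefore $\Pr[\mathcal E]\ge2^{-(k-2)\gamma n_1}$.

\emph{Step 3: fixing the protocols.}
Give each $Y_{<k}$ a label with two parts. The first lists $\sigma_t^*(Z^I_{<t})$ for every $2\le t\le k$ and every $(t-1)$-interval $I$. Thus it records one summary for each family of siblings. The second lists, for each $q$, the triple $(u_q,\xi_q,\tau_q)$ chosen for $(Z^{I_q}_{<k},q)$. Since $\alpha\le\log P$, the logarithm of the number of labels is at most
\[
n_1\Big(\sum_{t=2}^k\frac{\lambda_t}{n_{t-1}}+\frac{w+2\log P}{n_k}\Big).
\]
Fix a most likely label within $\mathcal E$, and let $\mathcal E'\subseteq\mathcal E$ be the part with this label. On $\mathcal E'$ the label determines every $\bar\sigma(Z^{I_q}_{<k})$. It therefore determines the protocol $\Pi_q$ used in Step 1 at each leaf.

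\emph{Step 4: discrepancy.}
With these fixed protocols and triples, define for all $Y$
\[
\Phi(Y)=\prod_q\mathbf 1[\Pi_q\text{ has transcript }\tau_q\text{ on }Z^{I_q}],
\qquad G(Y)=\sum_q\xi_qF_q(Z^{I_q}).
\]
Each $Z_t^{I_q}$ depends only on $Y_t$, so $\Phi$ is a cylinder intersection. By~\eqref{eq:gip}, $G$ has the form required in Lemma~\ref{lem:bns} with $m=n_1$.

Different leaves use disjoint parts of $Y_k$, so the expectation over $Y_k$ factors. For $Y_{<k}\in\mathcal E'$, inequality~\eqref{eq:leaf} then gives $|\Ex_{Y_k}\Phi\,\psi(G)|\ge(2^{-w}/P)^{n_1/n_k}$. Lemma~\ref{lem:bns} yields
\[
\Pr[\mathcal E']\,(2^{-w}/P)^{n_1/n_k}\le(k/P)^{n_1/2^{k-1}}.
\]
Taking logarithms and dividing by $n_1$, we get
\[
2^{1-k}\log(P/k)\le(k-2)\gamma+\sum_{t=2}^k\frac{\lambda_t}{n_{t-1}}+\frac{2w+3\log P}{n_k}.
\]
The hypothesis gives $\gamma\le(\log P)/n_k$, and~\eqref{eq:comm} follows.
\end{proof}

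\section{Complexity of Multi-layer Tensor Attention Transformers}\label{sec:sim}

We now turn a Transformer of order $k$ into a summary scheme. For finite precision, Section~\ref{sec:block} constructs the summaries and Section~\ref{sec:query} constructs the protocols. Section~\ref{sec:regscheme} treats regular Transformers. Throughout, inputs are nested instances and $s=k-1$.

We use one decomposition twice. Fix a block $B=B_t$ with $t\ge2$, a head, and a position $i\in B$. The \emph{pattern} $\omega$ of a tuple $J\in[i]^s$ is obtained by replacing every index before $B$ with a star. There are at most $(n_t+1)^s$ patterns, and also at most $N^s$. For a tuple $J$ with pattern $\omega$ we have
\begin{equation}\label{eq:pattern}
\score(i,J)=\langle y_\omega,\kappa_J\rangle,\qquad\val(J)=v_\omega\nu_J.
\end{equation}
Here $y_\omega$ is the entrywise product of $Q_i$ and the keys in unstarred slots, and $v_\omega$ is the product of the values in those slots. The factors $\kappa_J$ and $\nu_J$ are the products over the starred slots. Empty products equal one. Thus $y_\omega,v_\omega$ depend only on records in $B$, while $\kappa_J,\nu_J$ depend only on records before $B$.

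\subsection{Summarizing the Past of a Block}\label{sec:block}

\begin{lemma}[Block summary]\label{lem:block}
Let $\TF$ be a finite-precision Transformer of order $k$ and size $S\le b$. Suppose its softmax heads have dimension at most $d$, where $1\le d\le S$. For an integer $1\le a\le b$, put
\[
T=3kSb,\qquad E=\lceil T/a\rceil,\qquad M=(E+1)^{2d}.
\]
For each $2\le t\le k$ there is a map $\sigma_t(Z_{\le t})$ with the following properties.
\begin{itemize}
\item \textbf{Part 1.} All records in $B_t$ are a function of $\sigma_t(Z_{\le t})$ and $Z_t$.
\item \textbf{Part 2.} For fixed $Z_{<t}$ it takes at most $2^{\gamma n_t}$ values, where $\gamma=O(S^2(a+\log(Nb)))$.
\item \textbf{Part 3.} Its length is $\lambda_t=O(n_t^kS^4Mb)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $B=B_t$ and fix $Z_{<t}$. By causality this fixes all records before $B$. Each head output has $O(Sb)$ bits, so a record in a block has $O(S^2b)$ bits.

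\emph{Step 1: classes of inputs.}
For one head, regard the coordinates of the queries and keys in $B$ as real variables. There are at most $kSn_t$ of them. Consider the polynomials
\[
\score(i,J)-\score(i,J')+r2^{-a}
\qquad(i\in B,\ \ J,J'\in[i]^s,\ \ r\in\{0,\dots,T2^a\}).
\]
They have degree at most $k$, and there are at most $N^{2k}(T2^a+1)$ of them. Put two values of $Z_t$ in the same \emph{class} if, for every head, their actual queries and keys give the same sign pattern. By Fact~\ref{fac:sign}, the number of classes is at most
\begin{equation}\label{eq:classes}
2^{O(S^2n_t(a+\log(Nb)))}.
\end{equation}
This count does not depend on how the queries and keys are computed.

Fix a class, a head and $i\in B$. The set of maximizing tuples is constant on the class. Choose one of them, $J^*$, and call its pattern $\omega^*$. Call $J$ \emph{active} if $\Delta_{i,J}\ge-T$ for a softmax head, or if $\Delta_{i,J}=0$ for a hard head. The set of active tuples is constant on the class. For an active $J$, the number $\Delta_{i,J}$ varies by at most $2^{-a}$ on the class.

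\emph{Step 2: polynomial weights.}
Suppose the head is softmax, and fix a pattern $\omega$. By~\eqref{eq:pattern}, every tuple with this pattern satisfies
\[
\Delta_{i,J}=\langle y,(\kappa_J,-\kappa_{J^*})\rangle,
\qquad y=(y_\omega,y_{\omega^*}).
\]
On the class, $y$ takes finitely many values in a space of dimension at most $2d$. Fact~\ref{fac:span} gives values $y_0,\dots,y_e$ with $e\le2d$, and coordinates $c=c^\omega\in[-1,1]^e$ for $y$. For an active $J$ we can then write
\[
\Delta_{i,J}=\delta_{J,0}+\sum_{r=1}^e\delta_{J,r}c_r.
\]
Here $\delta_{J,0}\le0$ is the value at $y_0$. By Step 1, each $\delta_{J,r}$ with $r\ge1$ has absolute value at most $2^{-a}$. On the class, so does the whole sum over $r$.

Let $f_J(c)$ be $\exp(\delta_{J,0})$ times the degree-$E$ Taylor polynomial of $\exp$ evaluated at this sum. On the class it differs from $\exp(\Delta_{i,J})$ by at most $2^{-aE}\le2^{-T}$. Its coefficients have absolute value at most one, and there are at most $M$ monomials of degree at most $E$ in $c$. For a hard head, put $e=0$ and $f_J=1$.

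For each pattern define two polynomials, summing over its active tuples:
\[
D_\omega=\sum_Jf_J,\qquad U_\omega=\sum_J\nu_Jf_J.
\]
Round their coefficients to multiples of $2^{-T}/M$. Each coefficient then takes $O(Sb+\log M)=O(Sb)$ bits. We estimate $\Attn_i$ by
\begin{equation}\label{eq:estimate}
\frac{\sum_\omega v_\omega U_\omega(c^\omega)}{\sum_\omega D_\omega(c^\omega)}.
\end{equation}
An inactive tuple has weight at most $2^{-T}$. So the omitted tuples, the Taylor errors and the rounding together change the numerator and the denominator of~\eqref{eq:attn} by at most
\[
2N^s2^{sp-T}\le2^{-kp-2}.
\]
The inequality uses $N\le2^b$ and $p\le Sb$. The true denominator is at least one, and $|\Attn_i|\le2^{sp}$. By Fact~\ref{fac:ratio}, the estimate~\eqref{eq:estimate} is within $2^{-p}$ of $\Attn_i$.

\emph{Step 3: the summary.}
The first part of $\sigma_t$ stores, for every head and every $i\in B$, the pattern $\omega^*$. For every $\omega$ it also stores the rounded coefficients and, for a softmax head, the points $y_0,\dots,y_e$. Each $y_r$ is the value of $y$ on some input of the class. It is therefore specified exactly by at most $2k$ records from that input, although its coordinates are arbitrary reals. This part depends only on $Z_{<t}$ and the class. Its length is
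\[
S\cdot n_t(n_t+1)^s\cdot O(S^3b+MSb)=O(n_t^kS^4Mb).
\]

Suppose we know this part and the records $\rho_j^{h-1}$ for all $j\in B$. We can then find each $y$, solve for $c^\omega$, and evaluate the estimate $\hat o$ in~\eqref{eq:estimate}. The integer $2^po_i^h-\lfloor2^p\hat o\rfloor$ has absolute value at most $2^g+2$. The second part of $\sigma_t$ stores these corrections for all $h$ and all $i\in B$, in $O(S^2n_t)$ bits.

Induction on $h$ now recovers all records in $B$ from $\sigma_t$ and $Z_t$, which is Part 1. Part 2 follows from~\eqref{eq:classes} and the length of the corrections. Adding the two lengths gives Part 3.
\end{proof}

\subsection{The Query Token}\label{sec:query}

We allow a chain of thought. A Transformer \emph{uses $S$ scratch tokens} if, to answer for $x_1,\dots,x_i$, it appends up to $S$ tokens and reads the answer at the last position. Each appended token is an arbitrary function of the position and record before it.

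\begin{lemma}[Protocol for the query]\label{lem:query}
Let $\TF$ be as in Lemma~\ref{lem:block}, and suppose it solves $\Corr_k(n,b)$ using $S$ scratch tokens. Then the maps $\sigma_t$ extend to a summary scheme with $\alpha=O(S^3)$ and $w=O(S^4b)$.
\end{lemma}

\begin{proof}
We describe $\Pi_{q,\sigma,u}$ when $\sigma=\sigma(Z)$. The records in $B_1$ depend only on $Z_1$. By Lemma~\ref{lem:block}, player $t$ can therefore compute the records of every block except $B_t$. The players compute the records of the query and scratch positions together, one position and one head at a time, so these records are known to all.

A tuple has $k-1$ indices and so misses some block. Assign it to the least $t$ such that it misses $B_t$. Player $t$ knows its score and its value.

Each player announces an assigned tuple of largest score, along with the records of those of its positions that lie in blocks. This takes $O(S^2b)$ bits, and afterwards everyone knows the maximum score exactly. Each player then announces its share of the numerator and denominator of~\eqref{eq:attn}, with error at most $2^{-kp-2}/k$. This takes $O(Sb)$ bits. By Fact~\ref{fac:ratio}, the players now have a common estimate within $2^{-p}$ of the attention value. As in Lemma~\ref{lem:block}, a correction of $O(S)$ bits gives the actual head output. The players read it from $u$.

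There are at most $S(S+1)$ such steps, which gives the bounds on $\alpha$ and $w$. With the correct $u$, the players obtain the output of $\TF$. They recover $F_q(Z)$ by Lemma~\ref{lem:recover} and announce it modulo $P$.

On other inputs and advice, they follow the same schedule of message lengths and replace any undefined or out-of-range message by zeros. Thus each $\Pi_{q,\sigma,u}$ is a $w$-bit protocol on all inputs.
\end{proof}

\subsection{Regular Transformers}\label{sec:regscheme}

For a regular Transformer we use small inputs. All scores then stay close to their values on the zero input, so one Taylor expansion of constant degree suffices.

\begin{lemma}[Scheme for a regular Transformer]\label{lem:regscheme}
There is a constant $C_0$ such that the following holds. Suppose an $(L,S,\Lambda)$-regular Transformer of order $k$ solves $\Corr_k(n,b)$, where $b\ge C_0L\log(\Lambda S)$. Then the nested instances with $P\le2^{b/2}$ have a summary scheme with
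\[
\gamma=\alpha=0,\qquad w=O(Sb),\qquad\lambda_t=O\big(n_t^kS(S+1)^{16k}b\big).
\]
\end{lemma}

\begin{proof}
Put $A=4kS\Lambda^{2k}$ and $\eta=2^{-(k+2)b}$. Choose $C_0$ so that $A^{L+1}\le2^{b/4}$.

\emph{Step 1: stability.}
If records change by at most $\varepsilon$, each score changes by at most $kS\Lambda^k\varepsilon$, and each $\val(J)$ by at most $s\Lambda^s\varepsilon$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence each attention value changes by at most $3kS\Lambda^{2k}\varepsilon$.

An \emph{$\eta$-run} assigns head outputs so that each is within $\eta$ of the attention value computed from the run's own records. Consider two $\eta$-runs whose inputs have equal lags and numerical entries within $\varepsilon$. By induction on $l$, their records after $l$ layers differ by at most $A^l(\varepsilon+\eta)$. This has two consequences.

First, the output of an $\eta$-run is within $\Lambda A^L\eta\le2^{-(k+1)b}$ of the exact output. So it determines $F_q(Z)$ by Lemma~\ref{lem:recover}.

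Second, call the exact run on the all-zero input the \emph{reference}. In any $\eta$-run on a nested instance, the records in the blocks are within $2A^L2^{-b/2}$ of the reference. Replacing any subset of these records by their reference values changes a score by at most $A^{L+1}2^{-b/2}\le2^{-b/4}$.

\emph{Step 2: summaries.}
We construct one $\eta$-run block by block, using the exact run on $B_1$. Fix $t\ge2$, a head and $i\in B_t$. Let $y_\omega^0$ be the reference value of $y_\omega$, and put $c^\omega=y_\omega-y_\omega^0$. Let $\mu$ be the largest reference score at $i$, minus one. Then
\[
\exp(\score(i,J)-\mu)=\exp(\langle y_\omega^0,\kappa_J\rangle-\mu)\cdot\exp\langle c^\omega,\kappa_J\rangle.
\]
Assume that the part of the run built so far is an $\eta$-run. By Step 1, these weights sum to at least one and the first factor is at most $\exp(2)<8$. Also $|\langle c^\omega,\kappa_J\rangle|\le2^{-b/4}$ and $\|c^\omega\|_\infty\le1$.

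Replace the second factor by its Taylor polynomial of degree $16k$. Summing over the tuples of each pattern, without and with the factor $\nu_J$, gives polynomials $D_\omega$ and $U_\omega$ in $c^\omega$. The error in the numerator and denominator of~\eqref{eq:estimate} is at most
\[
8N^s\Lambda^s2^{-4kb}\le\eta/(8\Lambda^s),
\]
since $N,\Lambda\le2^b$ and $b\ge6$. Each polynomial has at most $(S+1)^{16k}$ coefficients, of magnitude $2^{O(b)}$. Rounding them to $O(b)$ bits adds an error of at most $\eta/(8\Lambda^s)$. We \emph{define} the head output at $i$ to be the resulting ratio~\eqref{eq:estimate}. By Fact~\ref{fac:ratio}, this continues the $\eta$-run.

Let $\sigma_t$ list all the rounded coefficients. They depend only on the records before $B_t$, so $\gamma=0$. Together with $Z_t$ they determine the records in $B_t$. Their total length is as stated.

\emph{Step 3: protocols.}
At the query position, divide the tuples among the players as in Lemma~\ref{lem:query}. For each head, every player announces the floor of its largest score. This takes $O(b)$ bits, since scores are bounded by $S\Lambda^k$. Let $\mu$ be the largest announced number. The weights $\exp(\score(N,J)-\mu)$ are less than three and sum to at least one. Each player announces its two partial sums with error at most $\eta/(4k\Lambda^s)$, in $O(b)$ bits. Taking the resulting ratio as the head output continues the $\eta$-run. So the players recover $F_q(Z)$ with $O(Sb)$ bits and no string $u$. Other inputs are handled as in Lemma~\ref{lem:query}.
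\end{proof}

\section{Hardness}\label{sec:hard}

Section~\ref{sec:hardmain} proves the lower bound for arbitrary position-wise maps, and Section~\ref{sec:hardreg} proves it for regular Transformers. Section~\ref{sec:hier} states the resulting hierarchy.

\subsection{Finite-precision Transformers}\label{sec:hardmain}

\begin{theorem}[Main result]\label{thm:main}
For every $k\ge2$ there is a constant $C$ such that the following holds. Let $\TF$ be a finite-precision causal Transformer of order $k$ and size $S$ that solves $\Corr_k(n,b)$, possibly using $S$ scratch tokens. Let $d\ge1$ bound the dimension of its softmax heads. Then
\[
S>\min\{n^{1/d},\,b\}^{1/C}.
\]
In particular, if all heads are hard, then $S>\min\{n,b\}^{1/C}$.
\end{theorem}

\begin{proof}
We may assume $d\le S$. Suppose that $n\ge S^{Cd}$ and $b\ge S^C$. We choose large integers $c_1,c_2,C$, in this order and depending only on $k$. Take a prime $2^{b-1}<P\le2^b$, and put
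\[
a=\Big\lfloor\frac b{c_2S^6}\Big\rfloor,\qquad n_k=c_1S^4,\qquad
n_{t-1}=c_1S^4Mn_t^k\quad(t=k,\dots,2),
\]
with $M$ as in Lemma~\ref{lem:block}. For large $C$ we have $a\ge b/(2c_2S^6)\ge1$. Then $E\le6kc_2S^7$, so $M\le S^{O(d)}$ and $N\le S^{O(d)}$, with constants independent of $C$. In particular $\log N=O(S^2)$. Hence $N\le\min\{n,2^{b-3}\}$ for large $C$, and the nested instances are defined.

Lemmas~\ref{lem:block} and~\ref{lem:query} give a summary scheme with
\[
\gamma n_k+\alpha+1=O(c_1S^6a)+O(c_1S^6\log(Nb)).
\]
The first term is at most $b/4$ when $c_2$ is large compared with $c_1$. The second is at most $b/4$ when $C$ is large, because $2\le S\le b^{1/C}$. So the sum is at most $\log P$, and Theorem~\ref{thm:comm} applies.

By our choice of lengths, each $\lambda_t/n_{t-1}$ is $O(b/c_1)$, and so is $(w+\log P)/n_k$. For large $c_1$, the right side of~\eqref{eq:comm} is therefore less than $2^{-k}b$. The left side is at least $2^{1-k}(b-1-\log k)\ge2^{-k}b$. This is a contradiction.
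\end{proof}

\subsection{Regular Transformers of Any Head Dimension}\label{sec:hardreg}

\begin{theorem}[Hardness for regular Transformers]\label{thm:regular}
For every $k\ge2$ there is a constant $C$ such that the following holds. If an $(L,S,\Lambda)$-regular causal Transformer of order $k$ solves $\Corr_k(n,b)$ with $b\ge CL\log(\Lambda n)$, then $S>n^{1/C}$.
\end{theorem}

\begin{proof}
Suppose $n\ge S^C$. Take a prime $2^{b/2-2}<P\le2^{b/2}$ and a large integer $c_1$ depending only on $k$. Put
\[
n_k=c_1S,\qquad n_{t-1}=c_1S(S+1)^{16k}n_t^k\quad(t=k,\dots,2).
\]
Then $N\le S^{O(1)}$. For large $C$ we have $N\le n\le2^{b-3}$, and Lemma~\ref{lem:regscheme} applies. Its scheme has $\gamma=\alpha=0$, so it meets the hypothesis of Theorem~\ref{thm:comm}. The right side of~\eqref{eq:comm} is $O(b/c_1)$, while the left side is at least $2^{-k-1}b$. This is a contradiction for large $c_1$.
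\end{proof}

\subsection{The Order Hierarchy}\label{sec:hier}

\begin{corollary}[Strict hierarchy]\label{cor:hier}
Fix $k\ge2$. One causal head of order $k+1$ and constant size solves $\Corr_k(n,b)$. For causal Transformers of order $k$, the following hold as $n\to\infty$.
\begin{itemize}
\item \textbf{Polynomial precision.} Let $b=n^{\Theta(1)}$. With softmax heads of any fixed dimension and hard heads of any dimension, the least size that solves the problem is $n^{\Theta(1)}$.
\item \textbf{Logarithmic precision.} Let $b=\lceil\log n\rceil$. Every finite-precision solution has size $(\log n)^{\Omega(1)}$. In particular, no family with constant depth, constant width and head outputs rounded to $O(\log n)$ bits solves the problem.
\item \textbf{Inverse-polynomial error.} Fix a depth $L$ and a polynomial bound $\Lambda$. For a suitable $b=O(\log n)$, every $(L,S,\Lambda)$-regular solution has $S\ge n^{\Omega(1)}$. The exponent depends only on $k$.
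\end{itemize}
\end{corollary}

\begin{proof}
The one-head solution is Theorem~\ref{thm:upper}. The lower bound in the first item is Theorem~\ref{thm:main}. For the upper bound in that item, use $kn$ ordinary heads of dimension one. Head $(j,t)$ gives position $j$ a very large score and copies $z_j^t$. The output map then knows all past signal values.

For the second item, take $C\ge2$ in Theorem~\ref{thm:main} and suppose $S\le b^{1/C}$. Since we may take $d\le S$, we get $S^{Cd}\le b^{\sqrt b}\le n$ for large $n$. This contradicts the theorem. The third item is Theorem~\ref{thm:regular}.
\end{proof}

\section{Conclusion}\label{sec:conc}

For causal Transformers, the question of~\cite{lls24} has a positive answer. One $\rope$-based tensor attention head computes a function that small ordinary networks cannot compute, however their heads are arranged in layers. The same is true at every higher order. In particular, the case $k=3$ is an unconditional lower bound for deep third-order networks, with or without $\rope$. The correlation problems need only multiplication, iterated addition and division, so they lie in uniform $\TC^0$. The whole hierarchy is therefore invisible to the $\TC^0$ upper bound.

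The results have limits. The proof needs the causal mask, whereas the models of~\cite{lls24,sht23} are unmasked, and we do not settle the triple-detection conjecture of~\cite{sht23}. Polynomial lower bounds for general unmasked networks face a circuit complexity barrier~\cite{cpw24}. Our tokens and outputs have a growing number of bits, so we do not separate language classes over a fixed alphabet. Definition~\ref{def:size} measures absolute error, and it does not cover floating-point arithmetic with the exponentially large exponents allowed in~\cite{lls24}.

The exponents are small and decrease with $k$, and we have not optimized them. The main remaining question is whether the dependence on $d$ in Theorem~\ref{thm:main} can be removed. We have removed it for hard attention and for regular networks. It remains open for softmax heads of large dimension combined with arbitrary MLPs.

\end{document}
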